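\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{note}[thm]{Notation}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mfA}{\mathfrak A}
\newcommand{\muSPN}[2]{\mu^\Box_{\mathrm{SPN}}(#1,#2)}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title[Identifiability of the SPN Model]{Identifiability of the
Signal-Plus-Noise Model via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Hayase's theorem that, for a fixed matrix size, the
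spectral distribution of the free deterministic equivalent of the
signal-plus-noise model determines the singular values of the signal and the
variance of the noise. The only result of free probability that we use is the
Wick formula. The proof covers $p\times d$ matrices of every shape, and shows
that the first $2d$ moments suffice.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Before estimating the parameters of a statistical model, one has to know
whether its distribution determines them. This is the question of
\emph{identifiability}. We consider it for the signal-plus-noise (SPN) model
\[
(A+\sigma Z)^*(A+\sigma Z).
\]
The parameters are a signal $A\in M_{p,d}(\C)$ and a noise level
$\sigma\in\R$, and the entries of the $p\times d$ matrix $Z$ are independent
centered Gaussian variables of variance $1/d$.

Replacing these entries by $*$-free circular elements gives the \emph{free
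deterministic equivalent} of the model \cite{speicher2012free}. Its spectral
distribution $\muSPN{A}{\sigma}$ is fitted to observed eigenvalues in the
estimation method of \cite{hayase2018cauchy}. For $\sigma=0$ it is the
eigenvalue distribution $\mu_{A^*A}$ of the $d\times d$ matrix $A^*A$.

Our aim is a simple proof of the following theorem, which is due to Hayase
\cite[Theorem~1.1]{hayase2018iden}, who states it for $p\geq d$.

\begin{thm}\label{thm:main}
Fix $p,d\in\N$. Then for all $A,B\in M_{p,d}(\C)$ and $\sigma,\rho\in\R$,
\[
\muSPN{A}{\sigma}=\muSPN{B}{\rho}
\quad\iff\quad
\mu_{A^*A}=\mu_{B^*B}\ \text{ and }\ \sigma^2=\rho^2.
\]
\end{thm}

We keep the plan of \cite{hayase2018iden}: cancel the noise common to both
sides, and show that a model with noise differs from every model without it.
There, the first step rests on free multiplicative deconvolution and the second
on operator-valued subordination. Here both steps come from one integration by
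parts formula, which we derive directly from the Wick formula. Applied to
monomials, it expresses the derivative of each moment in $\sigma^2$ through
lower moments, and this cancels the noise. Applied to a polynomial vanishing on
the support, it shows that the support can be finite only if $\sigma=0$.

The argument involves only polynomials. It needs no Cauchy transform,
R-transform, free convolution or freeness with amalgamation. It also shows that
$\mu_{A^*A}$ and $\sigma^2$ are determined by the first $2d$ moments of
$\muSPN{A}{\sigma}$ (Corollary~\ref{cor:moments}).

\section{Related Works}

The only earlier proof of the theorem that we know of is the original one
\cite{hayase2018iden}. It uses the subordination theorem of Belinschi, Mai and
Speicher \cite{belinschi2017analytic}, an operator-valued freeness result from
\cite{hayase2018cauchy}, and the deconvolution formula of Ryan and Debbah
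\cite{ryan2007multiplicative}. Our Lemmas~\ref{lem:finite} and \ref{lem:shift}
take the place of its Lemmas~4.4 and 4.18. These two steps are also closely
related to the regularity theory of Dozier and Silverstein
\cite{dozier2007analysis} and to the rectangular free convolution of
Benaych-Georges \cite{benaych2009rectangular}, respectively. We use none of
these results.

The ideas that we combine are known in other settings. The integration by parts
formula is a rectangular form of the Schwinger--Dyson equation, or of
Voiculescu's conjugate relation \cite{voiculescu1998analogues}. Mai, Speicher
and Weber \cite[Section~2]{mai2017absence} showed that conjugate relations
exclude algebraic relations, and Lemma~\ref{lem:finite} is a one-variable
version of their argument. The differential equation \eqref{eq:ode} is the
familiar evolution of the limiting moments of Wishart and Bessel processes; see
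\cite{capitaine2005free,voit2020limit}.

In classical statistics, Lindsay \cite{lindsay1989moment} recovers the common
variance of a mixture of $k$ Gaussians from $2k$ moments by removing Gaussian
noise from the moments. Corollary~\ref{cor:moments} is an analogue of this
result. For Wigner noise and multiplicative Wishart noise of unknown level,
Ying \cite{ying2025sparse} gives a numerical method to recover a finitely
supported spectrum.

\section{Preliminary}

\subsection{Freeness}\hfill

Our reference for free probability is \cite{nica2006lectures}. Throughout,
$\mfA$ is a unital C$^*$-algebra with a faithful tracial state $\tau$. The
\emph{distribution} $\mu_a$ of a self-adjoint $a\in\mfA$ is the unique
compactly supported probability measure on $\R$ with moments $\tau(a^n)$.

Let $(s_\alpha)$ be a free family of standard semicircular elements of $\mfA$.
The \emph{Wick formula} \cite[Lecture~8]{nica2006lectures} states that
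$\tau(s_{\alpha_1}\cdots s_{\alpha_n})$ is the number of non-crossing pairings
of $\{1,\dots,n\}$ such that $\alpha_k=\alpha_l$ for every pair $\{k,l\}$. We
use it in recursive form. If $L$ is the complex linear span of the $s_\alpha$,
then for $x\in L$ and $y_1,\dots,y_n\in L+\C1$,
\begin{equation}\label{eq:wick}
\tau(xy_1\cdots y_n)
=\sum_{k=1}^n\tau(xy_k)\,\tau(y_1\cdots y_{k-1})\,\tau(y_{k+1}\cdots y_n).
\end{equation}
Indeed, when all factors are among the $s_\alpha$, this sorts the pairings by
the partner of $x$. The general case follows because both sides are
multilinear, and a factor $y_k=1$ can be deleted from both sides since
$\tau(x)=0$.

\subsection{SPN Model and Its Free Deterministic Equivalent}\hfill

Fix $p,d\in\N$.

\begin{note}
For a square matrix $Y$ over $\mfA$ of any size, put
\[
\phi(Y)=\frac1d\sum_i\tau(Y_{ii}).
\]
Then $\phi$ is a faithful tracial state on $M_d(\mfA)$. Moreover
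$\phi(I_p)=p/d$, and $\phi(UV)=\phi(VU)$ for $U\in M_{p,d}(\mfA)$ and
$V\in M_{d,p}(\mfA)$.
\end{note}

\begin{defn}
Let $C\in M_{p,d}(\mfA)$ have $*$-free circular entries of variance $1/d$. This
means that $C_{ij}=(s_{ij}+\sqrt{-1}\,s'_{ij})/\sqrt{2d}$, where the $2pd$
elements $s_{ij},s'_{ij}$ are free and standard semicircular. For
$A\in M_{p,d}(\C)$ and $\sigma\in\R$, set
\[
X=A+\sigma C,\qquad W=X^*X.
\]
The measure $\muSPN{A}{\sigma}$ is the distribution of $W$ in
$(M_d(\mfA),\phi)$. We write its moments as
\[
m_n=m_n(A,\sigma)=\phi(W^n),\qquad n\geq0.
\]
\end{defn}

We write $C_{ij}^*$ for $(C_{ij})^*$, and similarly for $X$. The definition
gives
\begin{equation}\label{eq:cov}
\tau(C_{ij}^*X_{ab})=\frac{\sigma}{d}\,\delta_{ia}\delta_{jb},
\qquad
\tau(C_{ij}^*X_{ab}^*)=0,
\end{equation}
as well as $m_0=1$ and $m_1=\phi(A^*A)+\sigma^2p/d$.

\section{Identifiability}

We prove one identity, deduce two key lemmas from it, and combine them in
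Section~\ref{ssec:proof}.

\subsection{Integration by Parts}

\begin{lem}\label{lem:ibp}
For all $A\in M_{p,d}(\C)$, $\sigma\in\R$ and $n\geq0$,
\begin{equation}\label{eq:ibp}
\phi(C^*XW^n)=\sigma\Big(\frac pd\,m_n+\sum_{k=1}^n m_km_{n-k}\Big).
\end{equation}
\end{lem}

\begin{proof}
The left-hand side equals $\frac1d\sum_{i,j}\tau[C_{ij}^*(XW^n)_{ij}]$. Expand
$XW^n=XX^*X\cdots X^*X$ in entries and apply \eqref{eq:wick} with $x=C_{ij}^*$.
By \eqref{eq:cov}, $C_{ij}^*$ pairs only with the $(i,j)$ entry of one of the
$n+1$ factors $X$. Such a factor has $(XX^*)^k$ on its left and $W^{n-k}$ on
its right, where $0\leq k\leq n$. Hence
\begin{align*}
\phi(C^*XW^n)
&=\frac{\sigma}{d^2}\sum_{k=0}^n\sum_{i,j}
\tau\big[((XX^*)^k)_{ii}\big]\,\tau\big[(W^{n-k})_{jj}\big]\\
&=\sigma\sum_{k=0}^n\phi\big((XX^*)^k\big)\,m_{n-k}.
\end{align*}
Finally, $\phi((XX^*)^k)$ is $p/d$ for $k=0$, and is $m_k$ for $k\geq1$ by the
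trace property.
\end{proof}

\subsection{Algebraic Part}\hfill

The first key lemma detects the presence of noise.

\begin{lem}\label{lem:finite}
Let $A\in M_{p,d}(\C)$ and $\sigma\in\R$. If $\mu=\muSPN{A}{\sigma}$ has finite
support, then $\sigma=0$.
\end{lem}

\begin{proof}
Since $\sum_{k=1}^nx^ky^{n-k}=x(x^n-y^n)/(x-y)$, linear combinations of
\eqref{eq:ibp} give, for every polynomial $f$,
\begin{equation}\label{eq:ibp-f}
\phi\big(C^*Xf(W)\big)
=\sigma\Big(\frac pd\int f\,d\mu
+\iint x\,\frac{f(x)-f(y)}{x-y}\,\mu(dx)\mu(dy)\Big),
\end{equation}
where the quotient means $f'(x)$ when $x=y$. By Hermite interpolation, there is
a real polynomial $f$ such that
\[
f(x)=0,\qquad f'(x)=1/\mu(\{x\})
\]
at each point $x$ of the support. Then $\phi(f(W)^2)=\int f^2\,d\mu=0$, so
$f(W)=0$. Also $\int f\,d\mu=0$. In the double integral only the diagonal
contributes, and it gives $\sum_x x\,\mu(\{x\})=m_1$. Thus \eqref{eq:ibp-f}
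reads
\[
0=\sigma m_1=\sigma\big(\phi(A^*A)+\sigma^2p/d\big).
\]
As $\phi(A^*A)\geq0$, this forces $\sigma=0$.
\end{proof}

\subsection{Differential Part}\hfill

The second key lemma lets us raise or lower two noise variances by the same
amount.

\begin{lem}\label{lem:shift}
Let $A,B\in M_{p,d}(\C)$ and $N\in\N$, and let
$\sigma_0,\rho_0,\sigma_1,\rho_1\in\R$ satisfy
$\sigma_1^2-\sigma_0^2=\rho_1^2-\rho_0^2$. If $m_n(A,\sigma_0)=m_n(B,\rho_0)$
for all $n\leq N$, then $m_n(A,\sigma_1)=m_n(B,\rho_1)$ for all $n\leq N$. In
particular,
\[
\muSPN{A}{\sigma_0}=\muSPN{B}{\rho_0}
\quad\Longrightarrow\quad
\muSPN{A}{\sigma_1}=\muSPN{B}{\rho_1}.
\]
\end{lem}

\begin{proof}
Each $m_n(A,\sigma)$ is a polynomial in $\sigma$, and
$\partial_\sigma W=C^*X+X^*C$. By the trace property and \eqref{eq:ibp},
\[
\partial_\sigma m_{n+1}
=2(n+1)\Real\phi(C^*XW^n)
=2\sigma(n+1)\Big(\frac pd\,m_n+\sum_{k=1}^n m_km_{n-k}\Big).
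\]
Starting from $m_0=1$, induction shows that every $m_n$ is even in $\sigma$. So
$m_n(A,\sigma)=q_n^A(\sigma^2)$ for polynomials $q_n=q_n^A$, which satisfy
\begin{equation}\label{eq:ode}
q_0=1,\qquad
q_{n+1}'=(n+1)\Big(\frac pd\,q_n+\sum_{k=1}^n q_kq_{n-k}\Big).
\end{equation}
As polynomials in $t$, the two sequences $q_n^A(\sigma_0^2+t)$ and
$q_n^B(\rho_0^2+t)$ both satisfy \eqref{eq:ode}. They coincide for $n\leq N$ by
induction on $n$, since at each step they have the same derivative and the same
value at $t=0$. Now put $t=\sigma_1^2-\sigma_0^2=\rho_1^2-\rho_0^2$. The last
assertion follows because moments determine a compactly supported measure.
\end{proof}

\subsection{Proof of Identifiability}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\muSPN{A}{\sigma}=\muSPN{B}{\rho}$. By symmetry we can take
$\sigma^2\geq\rho^2$. Put $r=\sqrt{\sigma^2-\rho^2}$. Lowering both variances
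by $\rho^2$ with Lemma~\ref{lem:shift} gives
\[
\muSPN{A}{r}=\muSPN{B}{0}=\mu_{B^*B}.
\]
This measure has finite support, so $r=0$ by Lemma~\ref{lem:finite}. Hence
$\sigma^2=\rho^2$, and the display becomes $\mu_{A^*A}=\mu_{B^*B}$.

Conversely, suppose that $\mu_{A^*A}=\mu_{B^*B}$ and $\sigma^2=\rho^2$. Then
$\muSPN{A}{0}=\muSPN{B}{0}$, and raising both variances by $\sigma^2$ with
Lemma~\ref{lem:shift} gives $\muSPN{A}{\sigma}=\muSPN{B}{\rho}$.
\end{proof}

The same reasoning works with finitely many moments.

\begin{cor}\label{cor:moments}
Let $A,B\in M_{p,d}(\C)$ and $\sigma,\rho\in\R$. If $m_n(A,\sigma)=m_n(B,\rho)$
for $n=1,\dots,2d$, then $\mu_{A^*A}=\mu_{B^*B}$ and $\sigma^2=\rho^2$.
\end{cor}

\begin{proof}
Again take $\sigma^2\geq\rho^2$ and $r=\sqrt{\sigma^2-\rho^2}$. By
Lemma~\ref{lem:shift}, the moments of $\mu=\muSPN{A}{r}$ and $\mu_{B^*B}$ agree
up to order $2d$. The characteristic polynomial $P$ of $B^*B$ is real of degree
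$d$, so
\[
\int P^2\,d\mu=\int P^2\,d\mu_{B^*B}=0.
\]
Thus $\mu$ has finite support, and $r=0$ by Lemma~\ref{lem:finite}. The
eigenvalues of $A^*A$ and of $B^*B$ then have the same first $d$ power sums. By
Newton's identities, they coincide with multiplicities.
\end{proof}

\end{document}
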